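\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{mathtools}
\usepackage{amsfonts}
\usepackage{amssymb}

\newcommand{\st}{\mathcal{X}}
\newcommand{\fs}{\mathcal{F}}
\newcommand{\gd}{\mathcal{G}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\Lp}{\mathcal{L}}
\newcommand{\Op}{\mathcal{O}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\dft}{\mathbf{v}}
\newcommand{\vp}{\varphi}
\newcommand{\ep}{\varepsilon}
\newcommand{\concept}[1]{\textbf{#1}}
\DeclareMathOperator{\id}{id}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\Per}{Per}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Lip}{Lip}

\newtheorem{Def}{Definition}
\newtheorem{Lem}{Lemma}
\newtheorem{Th}{Theorem}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
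\newtheorem{Rem}{Remark}

\title{\LARGE \bf
Smoothing and the Fuller Index for\\ Hybrid Systems with Cell-Like Funnels
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hybrid systems with a compact, locally contractible state space and a compact set of executions are considered.
Provided that the executions solve a Filippov inclusion in charts near the equilibria, such a system is a limit of smooth autonomous flows having the same topology if and only if the set (``funnel'') of executions leaving each state is cell-like.
Under the funnel condition alone, isolated sets of periodic executions carry a rational index which is invariant under continuation and equals the Fuller index of every sufficiently fine smoothing.
This yields a global continuation theorem and, when all executions wind around a circle, a formula of Poincar\'e-Hopf type for periodic executions.
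The funnel condition is verified for trapping guards with cell-like multivalued resets, and for impact systems with one unilateral constraint and continuous forces, where grazing, Zeno behavior, and nonuniqueness may occur.
\end{abstract}

\section{Introduction}\label{sec:intro}
The Fuller index \cite{fuller} does for periodic orbits of a smooth vector field what the Hopf index does for equilibria.
It is a rational number that survives deformation of the vector field, and its nonvanishing forces global branches of periodic orbits \cite{chow}.

Kvalheim \cite{kvalheim} proved a Poincar\'e-Hopf theorem for the equilibria of hybrid systems with nonsmooth guards and multivalued resets.
With the gaits of legged machines in mind, he raised the problem of extending the Fuller index and global continuation theory to hybrid systems.
His proof slows the flow to a halt at the guard, which discards the reset and so cannot detect a gait.

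We approach this problem through a more basic one: \emph{which hybrid systems are limits of smooth flows having the same topology?}
Throughout, the state space is compact and locally contractible, and the set of executions is compact.
Assuming a regularity condition at the equilibria, Theorem~\ref{th:smoothing} gives the answer: exactly those for which the executions leaving each state form a cell-like set.
Aronszajn \cite{aronszajn} found this property for the solution sets of continuous differential equations, by approximating them with uniquely solvable ones.
Theorem~\ref{th:smoothing} is a converse: from the property alone it produces approximating differential equations.

Smoothings are far from unique, but Theorem~\ref{th:fuller} shows that all sufficiently fine ones have the same Fuller indices, and it defines these indices directly from the executions.
Thus a gait of nonzero index is present in every such smooth model, whatever its internal variables.
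We deduce a global continuation theorem (Cor.~\ref{cor:global}) and a homological count of gaits for systems whose executions wind around a circle (Theorem~\ref{th:gaits}).

Earlier work smooths particular classes of systems.
Convex differential inclusions are smoothed by approximate selection \cite{aubin}.
When the resets are diffeomorphisms and the guards are suitably regular, the modes can be glued into a manifold \cite{simic} which carries a smooth flow \cite{burden} or smooth relaxations \cite{westenbroek}, or which embeds with a continuous vector field \cite{teng}.
Hybrid Conley theory has been developed for single-valued resets under the trapping guard condition \cite{kgk,rivas}, which excludes grazing.
Indices of Fuller type were constructed by Fenske \cite{fenske} for single-valued semiflows on absolute neighborhood retracts (ANRs), and by Kryszewski and Skiba \cite{skiba}, in cohomological form, for a class of set-valued systems.
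We do not compare our index with theirs.
To our knowledge, the existence of topology-preserving smoothings under the funnel condition, and the independence of their Fuller indices from the smoothing, are new.

\section{Main results}

\subsection{Hybrid systems}\label{sec:hybrid}
Let $Y\subset\R^n$ be compact and locally contractible, hence a Euclidean neighborhood retract (ENR) \cite[Thm~A.7]{hatcher}.
Fix a compact neighborhood $U$ of $Y$ and a retraction $\rho\colon U\to Y$.
We use the maximum norm.
A system is described by its executions, in the manner of the generalized semiflows of \cite{ball}.

\begin{Def}\label{def:behavior}
A \concept{behavior} on $Y$ is a set $\B$ of continuous paths $[0,\infty)\to Y$, called \concept{executions}, such that:
(i) $\B$ is compact for uniform convergence on bounded intervals;
(ii) the \concept{funnel} $\B(x)\coloneqq\{\gamma\in\B:\gamma(0)=x\}$ is nonempty for all $x\in Y$;
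(iii) $\gamma(t+\cdot)\in\B$ for all $\gamma\in\B$ and $t\geq0$; and
(iv) following $\gamma\in\B$ until time $t$, and then any member of $\B(\gamma(t))$, gives an execution.
\end{Def}

A point is an \concept{equilibrium} if the constant path there is an execution.
We write $Z$ for the compact set of equilibria.
The equilibria are \concept{regular} if $Z$ is covered by finitely many disjoint open subsets of $Y$, each having a Euclidean chart (of any dimension) in which the execution segments are exactly the solutions of a Filippov inclusion $\dot x\in V(x)$.
Here $V$ is bounded and upper semicontinuous, with nonempty compact convex values.
This holds if $Z=\varnothing$.
It also holds if, as in \cite{kvalheim}, $Z$ consists of finitely many zeros of a vector field at interior manifold points.

Two standard constructions turn hybrid systems into behaviors.

\emph{Suspensions.}
Let $H=(\st,\fs,\gd,\vp,r)$ be a hybrid system in the sense of \cite{kvalheim}.
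We assume that $\st$ is a compact subset of a Euclidean space, the guard $\gd$ is closed, the local semiflow $\vp$ on $\fs=\st\setminus\gd$ is generated by a Lipschitz vector field $\dft$ over $\st$, and the reset $r\colon\gd\rightrightarrows\st$ has nonempty values and compact graph $\Gamma$.
Form $Y_H$ by attaching $\Gamma\times[0,1]$ to $\st$ via $(x,y,0)\sim x$ and $(x,y,1)\sim y$ (cf.~\cite{kgk}).
This space is an ENR if $\st$ and $\Gamma$ are.
An execution of $H$ flows until it reaches some $x\in\gd$, crosses a segment $\{(x,y)\}\times[0,1]$ at unit speed, and continues from $y$.
Let $\B_H$ be the smallest closed set of paths which contains these and satisfies (iii) and (iv).
We call $\gd$ \concept{trapping} if the time needed to flow from $x$ to $\gd$ tends to $0$ as $x\to\gd$.

\emph{Impact systems.}
Let $\st$ be a smooth manifold with boundary, with a collar $[0,1)\times\R\times N$ whose coordinates $(q,u,y)$ are the gap, the normal velocity, and the remaining variables.
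Let $\dft$ be a continuous vector field of the form $(u,\dft_u,\dft_y)$ on the collar, and let $e\in[0,1]$.
A \concept{motion} (cf.~\cite{paoli}) is a path which follows $\dft$ off $\partial\st$ and has the following properties in the collar.
The components $q,y$ are locally Lipschitz, $u=\dot q$ has locally bounded variation, and $\dot y=\dft_y$ almost everywhere.
The reaction $\ddot q-\dft_u$ is a nonnegative measure supported where $q=0$.
Finally, $u(t^+)=-e\,u(t^-)$ whenever $t>0$ and $q(t)=0$.

Motions are continuous paths in the \concept{hybrifold}, obtained by identifying $(0,u,y)$ with $(0,-eu,y)$ for $u<0$.
They may graze, and they continue past Zeno accumulations into persistent contact.
They need not be unique, even for smooth forces \cite{ballard}.

\subsection{Motivation: the clock must be internal}
A time-stepping scheme can be made autonomous by adding an oscillator which announces the sampling times.
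But this replaces $Y$ by $Y\times S^1$: the Euler characteristic becomes zero, and a gait becomes a torus that may contain no periodic orbit.
A useful smoothing may have extra variables, but they must not change the topology.

For a path $x\colon[t_0,t_1]\to\R^n$ put
$$\err(x)\coloneqq\min_{\gamma\in\B}\,\sup_t|x(t)-\gamma(t-t_0)|,$$
and call $x$ \concept{$\ep$-accurate} if $\err(x)\leq\ep$.
Let $\pi\colon\R^n\times\R^m\to\R^n$ be the projection, and let $p\coloneqq\rho\circ\pi$.

\begin{Def}\label{def:smoothing}
An \concept{$\ep$-smoothing} of $\B$ is a compact domain $W\subset U\times\R^m$ with smooth boundary, together with a smooth vector field $g$ pointing strictly inward on $\partial W$, with semiflow $\Phi$, such that:
\begin{itemize}
\item[(S1)] $t\mapsto\pi\Phi^t(w)$ is $\ep$-accurate on $[0,1/\ep]$ for every $w\in W$;
\item[(S2)] there is a continuous $s\colon Y\to W$ with $|ps-\id|\leq\ep$, and a homotopy from $\id_W$ to $sp$ which changes $p$ by at most $\ep$.
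\end{itemize}
\end{Def}

For small $\ep$, (S2) makes $p\colon W\to Y$ a homotopy equivalence.
We will achieve it by letting each trajectory read its sampling times from its own recent past.

\subsection{Statement of results}
Cell-like sets and the classical Fuller index are recalled in \S\ref{sec:standard}.
Write $\B^h\coloneqq\{(\gamma(0),\gamma(h)):\gamma\in\B\}$.

\begin{Th}\label{th:smoothing}
For a behavior $\B$ on a compact, locally contractible $Y\subset\R^n$, consider the following conditions.
\begin{itemize}
\item[(a)] Every funnel is cell-like.
\item[(b)] There are arbitrarily small $h>0$ such that, for every $\delta>0$, some continuous $f\colon Y\to\R^n$ has its graph in the $\delta$-neighborhood of $\B^h$.
\item[(c)] $\B$ has an $\ep$-smoothing for every $\ep>0$.
\end{itemize}
Then (c)$\Rightarrow$(b)$\Leftrightarrow$(a).
If the equilibria are regular, all three conditions are equivalent.
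\end{Th}

Rescaling time identifies a $T$-periodic path in $\R^n$, together with the (not necessarily least) period $T$, with a point of $\Lp\coloneqq C(\R/\Z,\R^n)\times(0,\infty)$.
The periodic executions form a closed, locally compact set $\Per(\B)\subset\Lp$.
A subset of $\Per(\B)$ is \concept{isolated} if it is compact and relatively open.

A \concept{family} $(\B_\lambda)_{\lambda\in[0,1]}$ is a behavior on a compact subset of $\R^n\times[0,1]$ whose executions keep the last coordinate $\lambda$ constant.
We require this subset to be a neighborhood retract by a retraction preserving $\lambda$; an example is $Y\times[0,1]$.

\begin{Th}\label{th:fuller}
To each behavior $\B$ with cell-like funnels and each isolated $K\subset\Per(\B)$ one can assign $I(K)\in\Q$ with the following properties.
\begin{itemize}
\item[(i)] $I$ is additive on disjoint unions, and $I(\varnothing)=0$.
\item[(ii)] If $K$ is isolated for a family with cell-like funnels, then the index $I(K_\lambda)$ of its slices is independent of $\lambda$.
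\item[(iii)] Let $\Omega$ be a small metric neighborhood of $K$ in $\Lp$. If $\ep$ is small enough then, for \emph{every} $\ep$-smoothing $W$, the periodic orbits projecting into $\Omega$ form an isolated set $K_W$ whose classical Fuller index is $I(K)$.
\item[(iv)] Assume that the equilibria are regular. Let $\gamma$ be an execution of least period $T>0$, and let $j\geq 1$. Assume that executions starting near $\gamma(0)$ are unique up to a fixed time exceeding $jT$, and that $\gamma(0)$ is the center of a flow box $\Sigma\times(-a,a)$ which is open in $Y$. Let $P$ be the return map to $\Sigma$. If $\gamma(0)$ is an isolated fixed point of $P^j$, then the time shifts of $(\gamma,jT)$ form an isolated set of index $\ind(P^j,\gamma(0))/j$.
\end{itemize}
\end{Th}

\begin{Cor}\label{cor:global}
Consider a family with cell-like funnels and an isolated $K\subset\Per(\B_0)$ with $I(K)\neq0$.
Then $K$ meets a connected set of periodic executions of the family which reaches $\lambda=1$, or returns to $\lambda=0$ outside $K$, or has periods tending to $0$ or to $\infty$.
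\end{Cor}

In the next result $\theta$ may be, for example, a stride phase, a reset counter, or the phase of a periodic input.

\begin{Th}\label{th:gaits}
Let $\B$ have cell-like funnels.
Let $\theta\colon Y\to\R/\Z$ be continuous, and assume that its lift along every execution tends to $+\infty$.
Put $\tilde Y\coloneqq\{(x,t):\theta(x)=t\bmod 1\}$ and $D(x,t)\coloneqq(x,t-1)$.
Then $H_\bullet(\tilde Y;\Q)$ is finite dimensional.
For each $k\geq1$ the set $K_k$ of periodic executions along which $\theta$ winds $k$ times is isolated, and
\begin{equation}\label{eq:gaits}
I(K_k)=\frac1k\sum_i(-1)^i\tr\big(D^k_*\,\big|\,H_i(\tilde Y;\Q)\big).
\end{equation}
\end{Th}

The following results decide the funnel condition for the systems of \S\ref{sec:hybrid}.

\begin{Prop}\label{prop:suspension}
Assume that $Y_H$ is locally contractible.
Then $\B_H$ is a behavior.
Its funnels are cell-like if $\gd$ is trapping and every $r(x)$ is cell-like.
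The converse holds if no trajectory of $\dft$ stays in $\gd\cap\overline{\fs}$ for a positive time.
\end{Prop}

\begin{Prop}\label{prop:impact}
For an impact system, let $Y$ be the image in the hybrifold of a compact subset of $\st$.
Assume that $Y$ is locally contractible and that no motion leaves $Y$.
Then the motions in $Y$ form a behavior with cell-like funnels.
The equilibria are regular if $e>0$, they are finitely many interior points of $Y$, and $\dft_u<0$ at those with $q=0$.
\end{Prop}

\begin{Rem}
A parameter in the forces, or the phase of a periodic force, can be included among the variables $y$.
Thus Cor.~\ref{cor:global} continues periodic impacting motions of nonzero index through grazing and Zeno behavior.
If $Y=Y_0\times\R/\Z$ with $\theta$ the forcing phase, then \eqref{eq:gaits} reads $I(K_k)=\chi(Y_0)/k$.
So $\chi(Y_0)\neq0$ forces a motion having the period of the force, for any $e\in[0,1]$.
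\end{Rem}

\section{Preliminaries}

\subsection{Standard notions}\label{sec:standard}
A nonempty compact subset of an ANR is \concept{cell-like} if it is contractible in each of its neighborhoods.
Equivalently, each neighborhood contains a smaller one which is contractible in it.
The property does not depend on the embedding \cite{lacher}.
We regard funnels as subsets of the ANR $C([0,\infty),\R^n)$.

We use the following \concept{approximation theorem} \cite{ggk,gorniewicz}.
Given an upper semicontinuous map with cell-like values from a compact ANR to an ANR, and given $\delta>0$, there is a continuous map whose graph lies in the $\delta$-neighborhood of its graph.

The \concept{Fuller index} \cite{fuller} of an isolated set of nonconstant periodic orbits of a smooth vector field is unchanged by small perturbations.
If the orbits are nondegenerate it equals $\sum\ind/\mu$.
Here $\mu$ is the ratio of the given period to the least period, and $\ind$ is the fixed point index \cite{dold} of the return map over the given period.

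Let $E=C(\R/\Z,\R^d)$, with the circle acting by time shifts.
Let $\Omega$ be a bounded open invariant set with closure in $E\times(0,\infty)$ and containing no constant loops in its closure.
Let $\Psi\colon\overline\Omega\to E$ be compact and equivariant, with $\Psi(x,T)\neq x$ on $\partial\Omega$.
The \concept{$S^1$-degree} \cite{dgjm,ize} is a finitely supported sequence of integers $(d_j)_{j\geq1}$ having the existence, excision, additivity, homotopy, and suspension properties.
We call $\sum_jd_j/j$ the \concept{degree}.

The degree of a periodic problem $\dot x=G$ means the degree of $\Psi=(\partial+1)^{-1}(x+TG)$, where $\partial$ is differentiation on $\R/\Z$.
For a smooth vector field it is the Fuller index \cite{dgjm,ize}; this fixes our sign convention.
The map $\Psi$ is compact whenever $(x,T)\mapsto G$ is bounded into $L^\infty$ and continuous into $L^1$.

\subsection{Simulators and sampled paths}
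Fix a behavior $\B$ on $Y$.
By compactness,
$$\omega(h)\coloneqq h+\sup\{|\gamma(t)-\gamma(0)|:\gamma\in\B,\ t\leq h\}$$
tends to $0$ with $h$.

\begin{Lem}\label{lem:concat}
Given $k,T,\ep$, there is $\delta>0$ with the following property.
A path of duration at most $T$, made of at most $k$ pieces which are $\delta$-accurate and are separated by jumps of size at most $\delta$, is $\ep$-accurate.
\end{Lem}
\begin{proof}
Otherwise take counterexamples with $\delta\to0$.
Along a subsequence, the break times and the $k$ comparison executions converge.
The limits match at the break times, so they concatenate to an execution.
By equicontinuity of $\B$ the counterexamples approach it uniformly, a contradiction.
\end{proof}

A \concept{$\delta$-simulator} on $[0,T]$ is a continuous map $\sigma\colon Y\times[0,T]\to Y$ such that each $\sigma(x,\cdot)$ starts at $x$ and is $\delta$-accurate.
The contraction in the next proof is the classical one for solution sets of differential inclusions (see \cite{gorniewicz}).

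\begin{Lem}\label{lem:sim}
Conditions (a) and (b) of Theorem~\ref{th:smoothing} are each equivalent to the existence of $\delta$-simulators on $[0,T]$ for all $\delta,T>0$.
\end{Lem}
\begin{proof}
Given (a), apply the approximation theorem to $x\mapsto\B(x)$ and evaluate at time $h$.
This gives (b).

Given (b), join the iterates $(\rho f)^i(x)$, placed at the times $ih$, by straight segments and apply $\rho$.
If $h$ and then $\delta$ are small, Lem.~\ref{lem:concat} shows that the result is as accurate as desired on $[0,T]$.

Finally, let $\sigma$ be a $\delta$-simulator on $[0,T]$.
For $\gamma\in\B(x)$ and $u\in[0,T]$, follow $\gamma$ until time $u$, then follow $\sigma(\gamma(u),\cdot)$ until time $T$, and then stay constant.
For $u=0$ this path is independent of $\gamma$.
For $u=T$ it agrees with $\gamma$ on $[0,T]$, and we join it to $\gamma$ linearly.
All these paths start at $x$.
By Lem.~\ref{lem:concat} and compactness of $\B$, they lie in any prescribed neighborhood of $\B(x)$ if $T$ is large and $\delta$ is small.
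This gives (a).
\end{proof}

An \concept{$(h,\delta)$-step} from $a\in U$ is a continuous path $S\colon[0,h]\to\R^n$ with $S(0)=a$ and
\begin{equation}\label{eq:step}
\begin{gathered}
|S(\tau)-a|\leq|a-\rho(a)|+\omega(h),\\
\dist\big((\rho(a),S(h)),\B^h\big)\leq\delta.
\end{gathered}
\end{equation}
For example, if $\sigma$ is a $\delta$-simulator and $2\delta\leq h$, then the straight segment from $a$ to
\begin{equation}\label{eq:f}
f(a)\coloneqq\sigma(\rho(a),h)
\end{equation}
is such a step.

A continuous path $x\colon[-h,T]\to U$ is \concept{sampled with $k$ phases} if $[0,T]$ is divided into at most $k$ intervals, the phases, as follows.
Each phase has its own grid $A+h\Z$.
On the part of the phase lying in a cell $[t_0,t_0+h]$ of this grid, $x(t)-S(t-t_0)$ is constant for some $(h,\delta)$-step $S$ from $x(t_0)$.
A cell is \emph{complete} if it is contained in its phase; there the constant is zero.

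\begin{Lem}\label{lem:sampled}
Given $k,T,\ep$, there is $\eta>0$ such that the following holds if $h$ and then $\delta$ are small enough.
Let $x$ be sampled with $k$ phases on $[0,T']$, where $T'\leq T$.
\begin{itemize}
\item[(i)] If $x([-h,0])$ lies within $\eta$ of $Y$, then $x$ is $\ep$-accurate on $[0,T']$.
\item[(ii)] In any case, $x$ is $\ep$-accurate on $[3kh,T']$.
\end{itemize}
The bound on $\delta$ is locally uniform in $h>0$.
\end{Lem}
\begin{proof}
We prove (i), first for $k=1$.
By \eqref{eq:step}, the displacement of $x$ before the first grid point in $[0,T']$ tends to $0$ with $\eta$ and $h$.
Let $a_0,a_1,\dots$ be the values of $x$ at the grid points.
Then $a_0$ is close to $Y$, and the other $a_i$ are within $\delta$ of $Y$.
On the $i$th cell, \eqref{eq:step} provides an execution segment within $2|a_i-\rho(a_i)|+2\omega(h)+\delta$ of $x$.
The jumps between these segments tend to $0$ with $\delta$, and there are at most $T/h+1$ segments.
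Now Lem.~\ref{lem:concat} applies.

For general $k$, the case $k=1$ makes the last phase as accurate as desired, provided that $x$ is close enough to $Y$ before it.
By induction this is so, and the earlier phases together are as accurate as desired.
Join the two parts by Lem.~\ref{lem:concat}.

For (ii), some phase contains two consecutive complete cells inside $[0,3kh]$.
The second starts within $\delta$ of $Y$, so by \eqref{eq:step} it stays within $\eta$ of $Y$.
Apply (i) from its endpoint.
\end{proof}

\subsection{The internal clock}
For $b>0$, the \concept{history} of a path $x$ at time $t$ is $x_t\coloneqq x(t+\cdot)\in C([-2b,0],\R^n)$.
The next lemma extracts a time stamp $A(t)$ from the history.
It is essential that the number of changes of this stamp is bounded before $h$ and $\delta$ are chosen.

\begin{Lem}\label{lem:clock}
Let $N_1\subset\R^n$ be an open set containing $Z$.
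For every sufficiently small $b>0$ there are $\eta_0,k_0>0$ and a function $\alpha\colon C([-2b,0],\R^n)\to[-b,0]$ with the following property.
Let $x$ be a continuous path such that $x(t)\notin N_1$ and $x_t$ is $\eta_0$-accurate for all $t$ in an interval $J$.
Then there is a set of \concept{slips} in $J$, with at most $k_0$ in any unit interval, such that
$$A(t)\coloneqq t+\alpha(x_t)$$
is constant on every subinterval free of slips, and $\alpha$ is continuous at $x_t$ unless $t$ is a slip.
\end{Lem}
\begin{proof}
Choose a bounded open $N_0\supset Z$ with closure in $N_1$.
For small $b$, no execution has $\gamma(0)=\gamma(b)\notin N_0$.
Otherwise, repeating such loops gives periodic executions with periods tending to $0$, and a subsequence converges to an equilibrium outside $N_0$.\footnote{This takes the place of Yorke's period bound \cite{yorke}, which is the reason for the Lipschitz hypothesis in \cite{kvalheim}.}
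By compactness there is $c>0$ such that $|\gamma(b)-\gamma(0)|\geq4c$ whenever $\gamma(b)\notin N_0$.

As in Whitney's construction of local sections \cite{whitney}, put $\bar x(t)\coloneqq\int_{t-b}^tx$, so that $\bar x'(t)=x(t)-x(t-b)$.
Choose $\ell\in(0,b]$ with $\omega(\ell)\leq c/8$.
Choose $\eta_0\leq c/16$ smaller than the distance from $N_0$ to $\R^n\setminus N_1$.
For $t\in J$ we then have $|\bar x'(t)|\geq3c$, and $\bar x'$ varies by at most $c/2$ on the window $[t-\ell,t]$.
Also $|\bar x'|\leq C\coloneqq\diam Y+2\eta_0$ on this window.

An \emph{event} is a pair $(u,i)$ with $\bar x_i(u)\in c\ell\Z$ and $|\bar x_i'(u)|\geq c$.
Its weight is $|\bar x_i'(u)|-c$.
Define $\alpha(x_t)$ to be the weighted mean of $u-t$ over the events with $u\in[t-\ell,t]$, if they are finite in number and have positive total weight.
Otherwise put $\alpha(x_t)=0$.
This depends only on $x_t$.

Let $t\in J$.
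Some component satisfies $|\bar x_i'|\geq5c/2$ throughout the window, so the total weight is positive.
Any component for which $|\bar x_i'|\geq c$ somewhere in the window has $c/2\leq|\bar x_i'|\leq C$ throughout it.
Hence the window contains at most $n(C/c+1)$ events.

Call $t$ a slip if $t$ or $t-\ell$ is the time of an event.
The preceding count bounds the number of slips per unit time.
Between slips the window contains the same events, so $A$ is constant.
Finally, nearby histories give $C^1$-close functions $\bar x$.
If $t$ is not a slip, the events are transverse crossings interior to the window.
These crossings move continuously, and they become or cease to be events only with weight zero.
Thus $\alpha$ is continuous at $x_t$.
\end{proof}

We always take $\eta_0$ so small that $\eta_0$-accurate paths lie in the interior of $U$.
For $h\leq b$ and $f$ as in \eqref{eq:f}, define the bounded functional
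\begin{equation}\label{eq:F}
\begin{gathered}
F(\psi)\coloneqq\frac{f(a)-a}{h},\qquad a=\psi(-\tau),\\
\tau=(-\alpha(\psi))\bmod h\in[0,h),
\end{gathered}
\end{equation}
with $F(\psi)=0$ if $a\notin U$.
Along a path as in Lem.~\ref{lem:clock}, $F$ is continuous at $x_t$ for all $t$ outside a locally finite set.
If such a path is Lipschitz and solves $\dot x(t)=F(x_t)$, then it is sampled, with grids $A+h\Z$ and with phases separated by the slips.

\section{Proofs of the main results}

\subsection{Proof of Theorem~\ref{th:smoothing}}
Lem.~\ref{lem:sim} gives (a)$\Leftrightarrow$(b), and $f=\pi\Phi^hs$ gives (c)$\Rightarrow$(b).
Assume (a) and regular equilibria.
We construct the smoothings in five steps.

\emph{Step 1: thickening near $Z$.}
We reduce to the case in which $Z$ lies in an open set $N\subset\R^n$, contained in $Y$, on which $\B$ is given by a Filippov inclusion $\dot x\in V(x)$ in the ambient coordinates.

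Let $\kappa_i$ be the charts, viewed as maps into one Euclidean space.
Let $\mu_i\colon Y\to[0,1]$ be continuous, compactly supported in the domain of $\kappa_i$, and equal to $1$ near the part of $Z$ in that domain.
The map
$$y\mapsto\Big(\sum\mu_i\kappa_i,\ (\mu_i)_i,\ \big(1-\sum\mu_i\big)y\Big)$$
embeds $Y$ so that near $Z$ it consists of open subsets of affine subspaces, with the charts as coordinates.
Over these subsets attach round normal discs whose radius is a small compactly supported function, positive on $Z$, with small Lipschitz constant.
The result $Y'$ is an ENR.
Extend $\B$ to $Y'$ by letting the normal coordinate decrease radially at unit speed until it vanishes.
The new funnels are homeomorphic to old ones, and the new behavior has the desired form.

The projection $\varpi\colon Y'\to Y$ sends executions to executions and is a fiberwise deformation retraction.
Let $(W',g)$ be a fine smoothing for $Y'$, with projection $p'\colon W'\to Y'$.
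Approximate $\varpi p'$ by a smooth map $\beta$ into the original $\R^n$.
Take a thin tube $\{(\beta(w)+\xi,w)\}$ with $\dot\xi=-\xi$ and $\dot w=g(w)$, and round its corners.
This is a fine smoothing for $Y$.

\emph{Step 2: a delay equation.}
Choose open sets with $Z\subset N_1$, $\overline{N_1}\subset N_2$, and $\overline{N_2}\subset N$; all are empty if $Z$ is.
Apply Lem.~\ref{lem:clock}, taking $b<1$ and $\eta_0$ so small that $2\omega(2b)+2\eta_0$ is less than the distance from $N_1$ to $\R^n\setminus N_2$.
Define $F$ by \eqref{eq:F}, using a $\delta$-simulator $\sigma$ on $[0,2b]$ with $\delta\leq h^2$.

A \emph{relaxed solution} is a Lipschitz path $x$ on $[-2b,\infty)$ such that, for almost every $t>0$, $\dot x(t)$ lies in the closed convex hull of the $F$-image of every neighborhood of $x_t$.
Fix a small $\ep\in(0,\eta_0)$ and put $T=6b+1/\ep$.

\emph{Claim.} There is $\eta\in(0,\ep)$ such that, for every $\ep'>0$, the following holds if $h$ and then $\delta$ are small enough.
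Every relaxed solution with $\err(x_0)\leq\eta$ is $\ep$-accurate on $[-2b,T]$ and $\ep'$-accurate on $[b,T]$.

To prove it, let $J=[t_0,t_1]$ have length at most $b$, and suppose that $x_t$ is $\eta_0$-accurate for all $t\in J$.
If $x(J)$ avoids $N_1$, then $\dot x=F(x_t)$ almost everywhere on $J$.
So $x$ is sampled on $J$ with $k_0+1$ phases, and Lem.~\ref{lem:sampled} applies.

Otherwise $x([t_0-b,t_1])\subset N_2$.
For $a\in N_2$, the vector $(f(a)-a)/h$ is within $2h$ of the mean velocity of an execution segment which stays within $\omega(h)+\delta$ of $a$.
Hence $|\dot x|\leq\sup|V|+1$ on $J$.
It follows that, for $t\geq t_0+h$, $\dot x(t)$ is within $o(1)$ of the convex hull of the values of $V$ on an $o(1)$-ball about $x(t)$, uniformly as $h\to0$.
Limits of such approximate solutions solve the inclusion \cite[\S7]{filippov}.
So $x$ is $o(1)$-accurate on $J$.

Thus conclusion (i) of Lem.~\ref{lem:sampled} holds on $J$ in both cases.
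The induction used for that lemma, applied to $\lceil T/b\rceil$ consecutive intervals, provides $\eta$ such that $x$ is $\ep$-accurate on $[-2b,T']$ whenever $T'\leq T$ and all histories up to time $T'$ are $\eta_0$-accurate.
Since $\ep<\eta_0$, continuity shows that we may take $T'=T$.

By Lem.~\ref{lem:sampled}(ii) or the second case above, $x$ is as accurate as desired on $[b/2,b]$ once $h$ and $\delta$ are small.
Repeating the induction from time $b$, with $\ep'$ in place of $\ep$, proves the claim.

Fix $\ep'$ small compared with $\eta$, as required in Step 5.
Then fix $h$ and $\delta$ as in the claim, with $2b/h$ an integer, $\omega(h)<\eta/4$, and $\delta\leq\ep'$.

\emph{Step 3: an ordinary differential equation.}
We replace the delay by a chain of linear filters (cf.~\cite{repin}).
For an integer $M$ put $\Delta=2b/M$.
For $z=(z_0,\dots,z_M)\in\R^n\times\R^{nM}$, let $\hat z$ be the polygonal history with vertices $\hat z(-i\Delta)=z_i$.
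A partition of unity gives a smooth map $F_M$ such that $F_M(z)$ is a convex combination of values of $F$ on the $1/M$-ball about $\hat z$.
Let $\Phi$ be the flow of
\begin{equation}\label{eq:ode}
\dot z_0=F_M(z),\qquad\dot z_i=(z_{i-1}-z_i)/\Delta\quad(i\geq1).
\end{equation}
Fix $\Lambda>(\diam U)/h\geq\sup|F|$, and define the bounded open set
$$\Op\coloneqq\{z:\Lip(\hat z)<\Lambda,\ \err(\hat z)<\eta\}.$$

Let $z(0)\in\overline\Op$.
The slopes $d_i=\dot z_i$ satisfy $\dot d_i=(d_{i-1}-d_i)/\Delta$ for $i\geq1$, and $|d_0|<\Lambda$.
Hence $\Lip(\hat z(t))<\Lambda$ for all $t>0$.
Let $x$ be the $\Lambda$-Lipschitz path with initial history $\hat z(0)$ and with $x(t)=z_0(t)$ for $t\geq0$.

Let $\nu$ be a Poisson process of rate $1/\Delta$, and let $\zeta$ be the minimum of $t$ and its $i$th arrival time.
Variation of constants in \eqref{eq:ode} gives
$$z_i(t)=\mathbb{E}\,x\big(t-\zeta-(i-\nu(\zeta))\Delta\big).$$
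The argument of $x$ differs from $t-i\Delta$ by $\Delta\nu(\zeta)-\zeta$, whose second moment is $\Delta\,\mathbb{E}\zeta\leq4b^2/M$.
Therefore
$$|z_i(t)-x(t-i\Delta)|\leq2b\Lambda/\sqrt M,$$
and $\hat z(t)-x_t\to0$ uniformly as $M\to\infty$.

By the Arzel\`a-Ascoli theorem and Mazur's lemma, every sequence of such paths $x$ with $M\to\infty$ has a subsequence converging to a relaxed solution with $\err(x_0)\leq\eta$.
By the claim we may fix $M$ with $\Lambda\Delta<\eta/4$ such that, for all $z(0)\in\overline\Op$,
\begin{equation}\label{eq:track}
\begin{gathered}
\err(z_0|_{[0,T]})\leq2\ep,\\
\err(\hat z(t))\leq2\ep'\quad\text{for }3b\leq t\leq6b.
\end{gathered}
\end{equation}
In particular $\Phi^t(\overline\Op)\subset\Op$ for $t\in[3b,6b]$, and hence for all $t\geq3b$.

\emph{Step 4: the domain.}
The set $C\coloneqq\Phi^{[0,3b]}(\overline\Op)$ is compact and forward invariant, and $\Phi^{3b}$ maps a compact neighborhood $C'$ of $C$ into $\Op$.
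Let $\phi\geq0$ be a smooth function with zero set $C$, and put $L\coloneqq\int_0^{3b}\phi\circ\Phi^t\,dt$.
Then $L$ has zero set $C$, and its derivative along the flow is $-\phi$ on $C'$.
For small $l>0$, the set $W\coloneqq C'\cap\{L\leq l\}$ is therefore a compact smooth domain containing $\Op$, and \eqref{eq:ode} points strictly inward on $\partial W$.
These domains shrink to $C$ as $l\to0$.
By \eqref{eq:track}, for small $l$ all trajectories in $W$ project to $3\ep$-accurate paths on $[0,1/\ep]$.

\emph{Step 5: the topology.}
For a history $\psi$, define $E(\psi)\in\R^n\times\R^{nM}$ by interpolating $\psi$ linearly with mesh $h$ and then evaluating at the points $-i\Delta$.
If $\psi$ is within $\eta/2$ of an execution segment, then the polygon of $E(\psi)$ is at distance less than $\eta$ from the same segment, and its Lipschitz constant is less than $\Lambda$.
So $E(\psi)\in\Op$.
Define
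$$s(x)\coloneqq E\big(\sigma(x,2b+\cdot)\big).$$

We deform each $w\in W$ to $sp(w)$, continuously in $w$.
First flow for time $6b$.
Since $\Phi^{3b}(w)\in\Op$, the polygon $\psi$ of $\Phi^{6b}(w)$ is $2\ep'$-accurate by \eqref{eq:track}.
Next move linearly from $\Phi^{6b}(w)$ to $E(\psi)$; this segment lies in $\Op$.

For $u\in[-2b,0]$, let $\psi^u$ agree with $\psi$ until time $u$, and put
$$\psi^u(t)=\sigma(\rho\psi(u),t-u)+\psi(u)-\rho\psi(u)\quad(t\geq u).$$
By Lem.~\ref{lem:concat} these paths are $\eta/2$-accurate if $\ep'$ is small enough in terms of $\eta$.
Follow $E(\psi^u)$ from $u=0$ to $u=-2b$, and then remove the small constant offset linearly.
We arrive at $s(\rho\psi(-2b))$.
Finally, apply $s\rho$ to the segment from $\rho\psi(-2b)$ to $p(w)$.

Only accurate paths of duration at most $6b$ were used.
So the change of $p$ during this homotopy, and also $|ps-\id|$, are bounded by a quantity tending to $0$ with $b$ and $\ep$.
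Since $b$ and $\ep$ may be arbitrarily small, (c) follows.

\subsection{Proof of Theorem~\ref{th:fuller} and Corollary~\ref{cor:global}}
\emph{Definition of $I$.}
An isolated set $K$ is invariant under time shifts, since the circle is connected.
Its executions avoid $Z$: otherwise, inserting a pause of length $u\geq0$ into each period gives a ray in $\Per(\B)$ which starts in $K$ and has unbounded periods.
By compactness they avoid the closure of an open set $N_1\supset Z$.

Take $\alpha$ from Lem.~\ref{lem:clock}.
Let $\Omega$ be a metric neighborhood of $K$ so small that $\overline\Omega\cap\Per(\B)=K$, the periods in $\overline\Omega$ are bounded away from $0$, and every loop in $\overline\Omega$ is nonconstant and satisfies the hypotheses of Lem.~\ref{lem:clock} with $J=\R$.
On $\overline\Omega$ consider the periodic problem
\begin{equation}\label{eq:periodic}
\dot x(t)=F(x_t).
\end{equation}
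Its right side is bounded and equivariant.
Along each loop, $F$ is continuous at $x_t$ for all but finitely many $t$ per period.
By dominated convergence, the right side is continuous into $L^1$.

Solutions are sampled, with a number of phases per unit time that is independent of $h$ and $\delta$.
By Lem.~\ref{lem:sampled}(ii) they are as accurate as desired over a full period if $h$ and then $\delta$ are small.
Their limits are periodic executions in $\overline\Omega$.
So all solutions lie in any prescribed neighborhood of $K$, and none lies on $\partial\Omega$.
Define $I(K)$ to be the degree of \eqref{eq:periodic} on $\Omega$.

The same argument excludes boundary solutions during each of the following homotopies, so $I(K)$ does not depend on the choices.
\begin{itemize}
\item The step length $h$ can be varied continuously.
\item Two simulators are joined by $\sigma'(\sigma(x,u),h-u)$, $0\leq u\leq h$; see Lem.~\ref{lem:concat}.
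\item Two clocks are joined by $(1-u)\alpha+u\alpha'$, whose slips are those of $\alpha$ and $\alpha'$.
\item Two retractions are joined near $Y$ by $\rho((1-u)\rho+u\rho')$, and Lem.~\ref{lem:sampled} holds uniformly in $u$.
\end{itemize}
Excision gives independence of $\Omega$, and additivity of the degree gives (i).

\emph{Proof of (ii).}
Apply the construction to the family, regarded as one behavior.
Its simulators can be made to preserve $\lambda$: restore the initial value of $\lambda$ and apply the retraction.
Then \eqref{eq:periodic} is a problem with parameter $\lambda$ on a neighborhood of $K$ in $\Lp\times[0,1]$, with no solutions on the relative boundary.
Its degree on the slices is therefore constant.
For each fixed $\lambda$, compactness shows that the restricted simulators become arbitrarily accurate for $\B_\lambda$ as $\delta\to0$.
So for any two given values of $\lambda$, the degrees equal the corresponding $I(K_\lambda)$ once $h$ and then $\delta$ are small.

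\emph{Proof of (iii).}
Fix small $h$ and $\delta$, and compute $I(K)$ with a simulator $\sigma$ whose accuracy is much better than $\delta$.
Let $W\subset U\times\R^m$ be an $\ep$-smoothing.

There is a retraction $R\colon U\times\R^m\to W$ with $|\pi R-p|=o(1)$ as $\ep\to0$, uniformly over all smoothings.
To construct it, put $R=sp$ outside $W$ and a thin exterior collar of $\partial W$.
On the inner half of each collar line use the homotopy in (S2), and on the outer half use $sp$ applied to the whole line.

Consider families of paths $S_a\colon[0,h]\to\R^n\times\R^m$, indexed by $a\in U\times\R^m$, with $S_a(0)=a$ and with $\dot S_a(\tau)$ continuous in $(a,\tau)$.
Call such a family \emph{admissible} if $\pi S_a$ is an $(h,\delta)$-step from $\pi a$, the endpoints $S_a(h)$ are bounded, and $|\dot S_a|\leq\textnormal{const}\cdot(1+|a|)$.
It defines the periodic problem
\begin{equation}\label{eq:extended}
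\dot z(t)=\dot S_{z(t-\tau)}(\tau),\qquad\pi z\in\overline\Omega,
\end{equation}
where $\tau$ is computed from the history of $\pi z$ as in \eqref{eq:F}.

For a solution, $\pi z$ is sampled, so $\pi z\notin\partial\Omega$.
Solutions are also bounded a priori.
Indeed, $z$ is bounded on the second of two consecutive complete cells, and each of the boundedly many further cells in a period enlarges the bound by a fixed affine function.
Hence \eqref{eq:extended} has a degree, which is invariant under homotopies of admissible families with uniform constants.

We compare two families.
The first is
$$S^1_a(\tau)=\Phi^\tau(Ra)+(1-\tau/h)(a-Ra).$$
By (S1) it is admissible when $\ep$ is small.
The second family $S^0$ is a product.
For $a=(x,w)$, its first factor is the straight segment from $x$ to $f(x)$.
Its second factor is given by the formula for $S^1$, with $W$ replaced by the unit ball of $\R^m$ and $g$ by $\dot w=-w$.

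These two families have the same degree.
Each is linearly homotopic to the family of straight segments with the same endpoints, so it suffices to deform the endpoints.
Their $\R^m$-components are joined linearly.
For the $\R^n$-components, move linearly from $\pi\Phi^h(Ra)$ to $p\Phi^h(Ra)$.
Then follow $\sigma(p\Phi^u(Ra),h-u)$ from $u=h$ to $u=0$.
Finally, apply $\sigma(\rho(\cdot),h)$ to the short segment from $pRa$ to $pa$.
Every intermediate point is the end of a path which starts near $pa$ and consists of at most two very accurate pieces.
By Lem.~\ref{lem:concat}, \eqref{eq:step} holds throughout.

Now let $z$ solve \eqref{eq:extended} for $S^1$.
A complete cell ends in $W$, so on the next complete cell $z$ is a trajectory of $g$.
If $z$ is a trajectory of $g$ on $[t-h,t]$, then the sample used just after time $t$ lies on that trajectory, so $z$ continues along it.
Hence the periodic solutions are exactly the members of $K_W$, and they lie in the interior of $W$.

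By excision we may restrict to loops in $W$.
There we join the right side of \eqref{eq:extended} linearly to $g(z(t))$.
On a complete cell starting at time $t_0$ from the point $a$, the equation becomes
$$\dot z=(1-u)\,g(\Phi^{t-t_0}a)+u\,g(z),$$
whose unique solution is $\Phi^{t-t_0}a$.
The preceding argument then shows that the solution set does not depend on $u$.
So the degree for $S^1$ is the Fuller index of $K_W$.

For $S^0$, the same reasoning applied to the second factor shows that solutions have $w\equiv0$, and it deforms the second equation to $\dot w=-w$.
The corresponding component of $\Psi$ is $(1-T)(\partial+1)^{-1}w$, which can be scaled to zero without creating solutions.
By the suspension property, the degree for $S^0$ is $I(K)$.

\emph{Proof of (iv).}
A periodic execution near $(\gamma,jT)$ crosses $\Sigma$ at a fixed point of $P^j$, so the set $K$ of time shifts is isolated.
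Shrink the flow box so that $\gamma$ meets it in a single arc.
Let $\vartheta$ be its time coordinate, and let $\vp^t(x)$ denote the unique execution from a point $x$ near $\gamma(0)$.
On a small neighborhood $Q$ of $(\gamma(0),jT)$ in $Y\times\R$ put
$$G(x,t)\coloneqq\big(\vp^t(x),\ t-\vartheta(\vp^t(x))\big).$$
In flow box coordinates, with $t_j$ the $j$th return time,
$$G(\xi,u,t)=\big(P^j\xi,\ u+t-t_j(\xi),\ t_j(\xi)-u\big).$$
Deforming $t_j$ to a constant gives the product of $P^j$ with an affine map of index $+1$.
So $G$ has fixed point index $\ind(P^j,\gamma(0))$.

Take a fine smoothing $W$ from Theorem~\ref{th:smoothing}.
On $(p\times\id)^{-1}(Q)$ put
$$G_W(w,t)\coloneqq\big(\Phi^tw,\ t-\vartheta(p\Phi^tw)\big).$$
By (S1) and uniqueness, $p\Phi^tw$ is uniformly close to $\vp^t(pw)$.
By (S2), $G_W$ is then homotopic to $(s\times\id)G(p\times\id)$ without fixed points on the boundary.
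Commutativity of the index \cite{dold} and $ps\approx\id$ show that $G_W$ and $G$ have the same index.

Perturb $g$ so that the orbits in $K_W$ are nondegenerate.
Replace $\vartheta p$ by a nearby smooth function whose zero set they cross transversally.
The fixed points of $G_W$ are these crossings.
The flow box calculation shows that each has the index of its return map, multiplied by the sign of the crossing.
An orbit of multiplicity $\mu$ has signed crossing number $j/\mu$ over its least period.
So the index of $G_W$ is $j$ times the Fuller index of $K_W$, and (iii) completes the proof.

\emph{Proof of Corollary~\ref{cor:global}.}
Suppose that no component meeting $K$ satisfies any of the alternatives.
Each such component is then compact, and it avoids the closed set $(\Per(\B_0)\setminus K)\cup\Per(\B_1)$.
In a locally compact Hausdorff space, a compact component has arbitrarily small compact open neighborhoods.
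Finitely many of these cover $K$.
Their union is an isolated set for the family whose slices at $0$ and $1$ are $K$ and $\varnothing$.
This contradicts Theorem~\ref{th:fuller}(i),(ii).

\subsection{Proof of Theorem~\ref{th:gaits}}
By compactness there is $T_1$ such that the lift of $\theta$ gains more than $1$ along every execution at some time at most $T_1$.
Its gain over time $T$ is therefore at least $T/T_1-\textnormal{const}$.
Together with equicontinuity, this confines the periods in $K_k$ to a compact subset of $(0,\infty)$.
The winding number is locally constant, so $K_k$ is isolated.

There are no equilibria, so Theorem~\ref{th:smoothing} provides a fine smoothing $W$.
For some $T_2$ independent of $W$, the lift of $\theta p$ gains at least $1$ along every trajectory of duration $T_2$.
Hence the orbits of winding number $k$ in $W$ also have periods in a fixed compact subset of $(0,\infty)$.
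By (S1), they form exactly $(K_k)_W$ when $W$ is fine enough.

The rest is the classical argument for flows with a section (cf.~\cite{schwartzman,fuller}).
Let $\tilde W$ be the infinite cyclic cover defined by $\theta p$.
Approximate $\theta p$ by a smooth map, lift it to $\tilde W$, and average it along trajectories over $[0,T_2]$.
The resulting function $\bar\theta$ has positive derivative along the flow and satisfies $\bar\theta D=\bar\theta-1$.
After adding a constant, its integer levels $\Sigma_i$ are compact manifolds with boundary.

Let $P\colon\Sigma_0\to\Sigma_0$ be the flow map to $\Sigma_1$ followed by $D$.
An orbit with winding number $k$ and multiplicity $\mu$ gives $k/\mu$ fixed points of $P^k$.
By Theorem~\ref{th:fuller}(iii) and the Lefschetz theorem, $kI(K_k)$ is the Lefschetz number of $P^k$.

The flow deformation retracts $\{\bar\theta\leq i\}$ onto $\Sigma_i$.
So $H_\bullet(\tilde W;\Q)$ is the direct limit of $H_\bullet(\Sigma_0;\Q)$ under $P_*$.
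This limit is finite dimensional, and $P_*$ induces $D_*$ on it.
Passing to the limit removes only the nilpotent part of $P_*$, which contributes nothing to the traces.
Finally, $p$ lifts to a homotopy equivalence $\tilde W\to\tilde Y$ commuting with $D$.
This proves \eqref{eq:gaits}.

\subsection{Proof of Proposition~\ref{prop:suspension}}
Let $\mathcal P$ be the set of paths in $Y_H$ which follow $\dft$ while in $\st$ and cross the attached segments forward at unit speed.
It is compact and satisfies (iii) and (iv) of Def.~\ref{def:behavior}.
Hence $\B_H\subset\mathcal P$ is a behavior.

If $\gd$ is trapping, a limit of executions of $H$ cannot remain in $\st$ for a positive time after reaching $\gd$.
So $\B_H$ consists exactly of the executions of $H$.
For $h<1$, the set reached from a given state at time $h$ is then a point or a copy of some $r(x)$.
If these sets are cell-like, the approximation theorem gives condition (b) of Theorem~\ref{th:smoothing}.

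Conversely, assume that the funnels are cell-like and that $\gd$ is not trapping.
Then a limit of trajectory segments in $\fs$ is a segment of positive duration in $\overline\fs$ which starts in $\gd$.
By hypothesis it is not contained in $\gd$.
So some $x\in\gd$ has a trajectory in $\B_H$ which lies in $\fs$ during $(0,t_1]$, where $0<t_1<1$.
Since $\dft$ is Lipschitz, a member of $\mathcal P$ starting at $x$ either follows this trajectory until time $t_1$ or enters an attached segment at once.
Both occur in $\B_H(x)$, which is therefore disconnected, a contradiction.

Now let $x\in\gd$, and let $O$ be a neighborhood of $r(x)$ in $Y_H$.
The paths whose value at time $1$ lies in $\rho^{-1}(O)$ form a neighborhood of $\B_H(x)$.
Choose a smaller neighborhood which is contractible in it.
Send $y\in r(x)$ to the path which crosses the segment from $x$ to $y$, follows an accurate simulator for a long time, and then stops.
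This maps $r(x)$ continuously into the smaller neighborhood.
Evaluating the contraction at time $1$ and applying $\rho$ contracts $r(x)$ in $O$.

\subsection{Proof of Proposition~\ref{prop:impact}}
We work in a compact subset of $\st$, where all normal accelerations below are bounded by a constant $C$.
Along any motion in the collar, $|u|$ grows at rate at most $C$.
Indeed, impacts do not increase $|u|$, and a time with $u(t^-)\neq0$ is preceded by an interval of free flight.
So the bound propagates backward from any time at which $u\neq0$.

\emph{Compactness.}
Let $\dft^j\to\dft$ uniformly, each $\dft^j$ having first component $u$ in the collar.
Let $\beta_j(q)\geq0$ be uniformly bounded continuous functions vanishing for $q\geq1/j$.
We claim that any sequence of motions of $\dft^j+\beta_j\partial_u$ in the compact set has a subsequence converging in the hybrifold, uniformly on bounded intervals, to a motion of $\dft$.

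Away from $\partial\st$ this is the Arzel\`a-Ascoli theorem.
In the collar the functions $q_j+Ct^2/2$ are convex.
Along a subsequence, therefore, $q_j$ and $y_j$ converge uniformly and $u_j\to u$ almost everywhere.
The equation for $y$, and the sign and support of the reaction, pass to the limit.

Suppose that $q(t_0)=0$, $t_j\to t_0$, and $u_j(t_j^+)\to c$.
If $c>0$, free flight continues for a definite time, so $u(t_0^+)=c$.
If $c=0$, the growth bound gives $u(t_0^+)=0$.
If $c<0$, an impact occurs within time $o(1)$ with outgoing velocity $-ec+o(1)$, and the first two cases give $u(t_0^+)=-ec$.
In every case the states at the times $t_j$ converge in the hybrifold to the limit state at $t_0$.
This proves uniform convergence.
Choosing $t_j\uparrow t_0$ with $u_j(t_j^+)\to u(t_0^-)$ gives the restitution law.

\emph{Approximation.}
Take $\dft^j$ and $\beta_j$ smooth, with $\dft^j_u+\beta_j>0$ where $q=0$.
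A motion of this system which starts at $q=u=0$ has $\ddot q>0$ at first, so it begins with free flight.
Hence motions exist and are unique locally from every state.
Since $u$ has bounded variation, they extend past any accumulation of impacts.
For small $h$, independent of $j$, those starting in $Y$ remain in a fixed compact set during $[0,h]$.

Uniqueness and the compactness claim, applied to the $j$th system alone, make its time-$h$ map continuous.
Letting $j\to\infty$ shows that motions of $\dft$ exist from every point of $Y$.
They form a compact set which is closed under shifts and concatenation, so they form a behavior $\B$.
The claim also shows that the graphs of the time-$h$ maps approach $\B^h$.
Extend an embedding $Y\subset\R^n$ continuously to the image of the larger compact set.
This gives condition (b) of Theorem~\ref{th:smoothing}, so the funnels are cell-like.

\emph{Regularity.}
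Near an equilibrium off $\partial\st$ take $V=\{\dft\}$.
Near an equilibrium with $q=u=0$, put $\tilde u=u$ for $u\geq0$ and $\tilde u=eu$ for $u<0$.
Then $\big((\tilde u+iq)^2/|\tilde u+iq|,\ y\big)$ is a chart of the hybrifold (cf.~\cite{ivanov}).
In this chart the vector field is bounded.
Off the axis $\{q=u=0\}$ it is discontinuous only across the half-hyperplanes $q=0$ and $u=0$, and it crosses both transversally because $\dft_u<0$.

Let $V$ be the convex hull of the limiting values of the field off the axis, and a large disc times $\{\dft_y\}$ on the axis.
The solutions of $\dot x\in V(x)$ are the paths which are motions off the axis and satisfy $\dot y=\dft_y$.
Every motion is such a path.
Conversely, along such a path $u-\int\dft_u$ is nondecreasing on each excursion from the axis.
It also increases from any visit to the axis to any later one, since $u=0$ there and $\dft_u<0$.
So the reaction is nonnegative, and the path is a motion.

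\section{Conclusion}
For compact behaviors on ENRs with regular equilibria, cell-like funnels are necessary and sufficient for approximation by smooth flows having the same topology.
The Fuller indices of these flows belong to the hybrid system and not to the approximation.
This provides, under the funnel condition, the index and the global continuation theorem sought in \cite{kvalheim}.

Three limitations remain.
We do not know whether regularity of the equilibria can be dropped from Theorem~\ref{th:smoothing}; it is used because a path at rest cannot drive the clock of Lem.~\ref{lem:clock}.
Next, the construction gives no useful bound on the number of extra variables, and (S1) does not require every execution to be approximated.
Finally, Prop.~\ref{prop:impact} treats a single constraint.
For simultaneous contacts, convex differential inclusion models such as that of \cite{halm} are natural candidates for the theory.
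It would be valuable to determine which multiple-impact laws with restitution have cell-like funnels, since by Theorem~\ref{th:smoothing} no other behaviors admit arbitrarily fine smoothings.

\begin{thebibliography}{99}

\bibitem{fuller}
F.~B. Fuller, ``An index of fixed point type for periodic orbits,'' \emph{Amer. J. Math.}, vol.~89, pp. 133--148, 1967.

\bibitem{chow}
S.-N. Chow and J.~Mallet-Paret, ``The Fuller index and global Hopf bifurcation,'' \emph{J. Differential Equations}, vol.~29, pp. 66--85, 1978.

\bibitem{kvalheim}
M.~D. Kvalheim, ``Poincar\'e-Hopf theorem for hybrid systems,'' arXiv:2108.07434, 2021.

\bibitem{aronszajn}
N.~Aronszajn, ``Le correspondant topologique de l'unicit\'e dans la th\'eorie des \'equations diff\'erentielles,'' \emph{Ann. of Math.}, vol.~43, pp. 730--738, 1942.

\bibitem{aubin}
J.-P. Aubin and A.~Cellina, \emph{Differential Inclusions}. Springer, 1984.

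\bibitem{simic}
S.~N. Simi\'c, K.~H. Johansson, J.~Lygeros, and S.~Sastry, ``Towards a geometric theory of hybrid systems,'' \emph{Dyn. Contin. Discrete Impuls. Syst. Ser. B}, vol.~12, pp. 649--687, 2005.

\bibitem{burden}
S.~A. Burden, S.~Revzen, and S.~S. Sastry, ``Model reduction near periodic orbits of hybrid dynamical systems,'' \emph{IEEE Trans. Automat. Control}, vol.~60, pp. 2626--2639, 2015.

\bibitem{westenbroek}
T.~Westenbroek, H.~Gonzalez, and S.~S. Sastry, ``A new solution concept and family of relaxations for hybrid dynamical systems,'' arXiv:1803.08092, 2018.

\bibitem{teng}
S.~Teng, H.~Liu, and K.~Sreenath, ``Embedding hybrid systems into continuous latent vector fields,'' arXiv:2606.10596, 2026.

\bibitem{kgk}
M.~D. Kvalheim, P.~Gustafson, and D.~E. Koditschek, ``Conley's fundamental theorem for a class of hybrid systems,'' \emph{SIAM J. Appl. Dyn. Syst.}, vol.~20, pp. 784--825, 2021.

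\bibitem{rivas}
B.~Rivas and W.~Kalies, ``Conley index theory for a class of hybrid systems,'' arXiv:2606.18501, 2026.

\bibitem{fenske}
C.~C. Fenske, ``A direct topological definition of the Fuller index for local semiflows,'' \emph{Topol. Methods Nonlinear Anal.}, vol.~21, pp. 195--209, 2003.

\bibitem{skiba}
W.~Kryszewski and R.~Skiba, ``A cohomological index of Fuller type for set-valued dynamical systems,'' \emph{Nonlinear Anal.}, vol.~75, 2012.

\bibitem{hatcher}
A.~Hatcher, \emph{Algebraic Topology}. Cambridge University Press, 2002.

\bibitem{ball}
J.~M. Ball, ``Continuity properties and global attractors of generalized semiflows and the Navier-Stokes equations,'' \emph{J. Nonlinear Sci.}, vol.~7, pp. 475--502, 1997.

\bibitem{paoli}
L.~Paoli and M.~Schatzman, ``A numerical scheme for impact problems,'' arXiv:math/9910013, 1999.

\bibitem{ballard}
P.~Ballard, ``The dynamics of discrete mechanical systems with perfect unilateral constraints,'' \emph{Arch. Ration. Mech. Anal.}, vol.~154, pp. 199--274, 2000.

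\bibitem{lacher}
R.~C. Lacher, ``Cell-like mappings and their generalizations,'' \emph{Bull. Amer. Math. Soc.}, vol.~83, pp. 495--552, 1977.

\bibitem{ggk}
L.~G\'orniewicz, A.~Granas, and W.~Kryszewski, ``On the homotopy method in the fixed point index theory of multi-valued mappings of compact absolute neighborhood retracts,'' \emph{J. Math. Anal. Appl.}, vol.~161, pp. 457--473, 1991.

\bibitem{gorniewicz}
L.~G\'orniewicz, \emph{Topological Fixed Point Theory of Multivalued Mappings}, 2nd~ed. Springer, 2006.

\bibitem{dold}
A.~Dold, ``Fixed point index and fixed point theorem for Euclidean neighborhood retracts,'' \emph{Topology}, vol.~4, pp. 1--8, 1965.

\bibitem{dgjm}
G.~Dylawerski, K.~G\c{e}ba, J.~Jodel, and W.~Marzantowicz, ``An $S^1$-equivariant degree and the Fuller index,'' \emph{Ann. Polon. Math.}, vol.~52, pp. 243--280, 1991.

\bibitem{ize}
J.~Ize, I.~Massab\`o, and A.~Vignoli, ``Degree theory for equivariant maps, the general $S^1$-action,'' \emph{Mem. Amer. Math. Soc.}, vol.~100, no.~481, 1992.

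\bibitem{yorke}
J.~A. Yorke, ``Periods of periodic solutions and the Lipschitz constant,'' \emph{Proc. Amer. Math. Soc.}, vol.~22, pp. 509--512, 1969.

\bibitem{whitney}
H.~Whitney, ``Regular families of curves,'' \emph{Ann. of Math.}, vol.~34, pp. 244--270, 1933.

\bibitem{filippov}
A.~F. Filippov, \emph{Differential Equations with Discontinuous Righthand Sides}. Kluwer, 1988.

\bibitem{repin}
Yu.~M. Repin, ``On the approximate replacement of systems with lag by ordinary dynamical systems,'' \emph{J. Appl. Math. Mech.}, vol.~29, pp. 254--264, 1965.

\bibitem{schwartzman}
S.~Schwartzman, ``Asymptotic cycles,'' \emph{Ann. of Math.}, vol.~66, pp. 270--284, 1957.

\bibitem{ivanov}
A.~P. Ivanov, ``Impact oscillations: linear theory of stability and bifurcations,'' \emph{J. Sound Vibration}, vol.~178, pp. 361--378, 1994.

\bibitem{halm}
M.~Halm and M.~Posa, ``Set-valued rigid body dynamics for simultaneous frictional impact,'' arXiv:2103.15714, 2021.

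\end{thebibliography}

\end{document}
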